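\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,array}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\live}{\mathsf{live}}
\newcommand{\dead}{\mathsf{dead}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Down}{Down}
\DeclareMathOperator{\Up}{Up}
\DeclareMathOperator{\poly}{poly}

\title{The Curse of Multiagents Returns for Subgame-Perfect\\
Coarse Correlated Equilibrium in General-Sum Markov Games}
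\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-play algorithms learn a coarse correlated equilibrium (CCE) of an $N$-player Markov game in polynomially many rounds, and their output is executed without watching what the players do. We show that this is impossible in discounted games if the output must remain an equilibrium after every history. In games with two states, two actions per player and discount factor $1/2$, accuracy $N^{-4}$ requires $2^{\Omega(N^{1/3})}$ simulator calls, or as many rounds of expected-reward feedback with exponentially small error. The bound is unconditional. It allows centralized algorithms, and policies with unlimited memory and correlation. With polynomially many actions, it persists when the policy sees the entire history except who disobeyed in the most recent step. For games given as circuits, the same task is cryptographically hard. Below the exponential threshold we determine the cost up to polynomial factors: an equilibrium that is sure to last $L$ steps takes $\Theta(L)$ rounds, so backward induction is optimal even at a constant effective horizon. The assumption on information cannot be dropped, since polynomially many rounds suffice when a deviator is identified at once.
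\end{abstract}

\noindent\textbf{Keywords:} Learning in games, Markov games, coarse correlated equilibrium, subgame perfection, lower bounds

\section{Introduction}

Many multi-agent systems have no last step. A power network or a market keeps operating after its participants finish learning, and a participant can reconsider its behavior at any time. A joint policy for such a system should therefore be an equilibrium after every history, which is the requirement of \emph{subgame perfection}. In a discounted Markov game this is much stronger than approximate equilibrium at the start, which says nothing about play beyond a logarithmic number of effective horizons.

For equilibrium at the start, learning theory has been very successful. Although the number of joint actions is exponential in the number $N$ of players, V-learning finds a CCE from polynomially many samples \cite{JLWY,SMB,MB}. This is known as breaking the curse of multiagents. With expected-reward feedback, optimistic methods converge at rate $\tilde{\mathcal O}(1/T)$ \cite{CLWZ,Mao24}. Yorulmaz and Ba\c{s}ar \cite{YB} obtain $\mathcal O(\log T/T)$ with polylogarithmic dependence on the number of actions, and they leave open the dependence on the horizon and the extension to samples.

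All of these algorithms return a version of the certified policy of \cite{BJY}. A shared random index moves backward through the stored iterates, and the players execute the iterate it points to. This policy never needs to observe the actions played. On the other hand, its index only decreases, so in an unending game it eventually reaches iterates that carry no guarantee. It is natural to ask whether a better learning rule, or a better way of recycling the iterates, gives a policy that stays in equilibrium forever.

Existing results do not answer this. Stationary Markov CCE are PPAD-hard to compute \cite{DGZ,JMS}; see also \cite{FKPP}. There are further lower bounds for mixtures of few product policies \cite{FGK,YAB} and for normal-form correlation with independent recommendations across states \cite{ADF}. Each restricts the form of the policy, and none excludes a policy with large memory and fresh correlation at every step. In the other direction, subgame-perfect equilibria can be found by iterating on sets of value vectors, following \cite{APS}. Gan and Majumdar \cite{GM} give such an algorithm for observed actions. Its running time is exponential in $N$ for general games, and they ask whether a single equilibrium can be found in time polynomial in $N$.

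\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Rounds needed for two states, $\gamma=1/2$, $\varepsilon=N^{-4}$ and at most $2N^2$ actions, up to factors polynomial in $N$. A \emph{blind} policy sees no played action. An \emph{anonymous} policy sees all actions except those of the last step, for which it learns how many players disobeyed. Rows 2 and 3 hold while the entry is at most $2^{cN^{1/3}}$, for a constant $c>0$.}
\label{tab}
\smallskip
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Equilibrium must hold} & \textbf{Policy} & \textbf{Rounds} & \textbf{Source}\\ \hline
at the start & blind & $\mathcal O(1)$ & \cite{Mao24,YB}, by truncation\\ \hline
throughout the first $L$ steps & blind or anonymous & $\Theta(L)$ & Thm.~\ref{thm:main}, Prop.~\ref{prop:blind}\\ \hline
at each step, with probability $1-\delta$ & blind & $\Theta(\log(1/\delta))$ & Thm.~\ref{thm:main}, Prop.~\ref{prop:blind}\\ \hline
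after every history & blind or anonymous & $2^{\Omega(N^{1/3})}$ & Thm.~\ref{thm:main}\\ \hline
after every history & identifies deviators & $\mathcal O(1)$ & Prop.~\ref{prop:ident}\\ \hline
\end{tabular}
\end{table}

In this work we answer the question negatively. For every $T$ below $2^{cN^{1/3}}$, and for every algorithm that uses $T$ rounds, there is a two-state game in which its output violates the equilibrium condition at some history of at most $T+1$ steps. To our knowledge, this is the first superpolynomial lower bound for subgame-perfect CCE that does not restrict the memory, the correlation or the representation of the policy. Our only assumption is that the policy does not identify a deviator in time for the very next step. Table~\ref{tab} summarizes the results.

The proof hides a long line in the rewards, as in the query lower bounds for fixed points and Nash equilibria \cite{HPV,Bab}. The new difficulty is that a policy with memory need not find a fixed point. It only needs a set of value vectors each of which is supported by \emph{averages} of vectors in the set, and averaging many points of an ordinary hidden line erases their positions. We construct a line that survives averaging, and we read it through one-sided incentive constraints that survive arbitrary correlation.

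\section{Preliminaries}

\subsection{Discounted General-Sum Markov Games}

A game has players $[N]$, a finite state space $\cS$ with initial state $s_1$, finite action sets $\cA_i$ with product $\cA$, rewards $r_i:\cS\times\cA\to[0,1]$, transitions $P:\cS\times\cA\to\Delta(\cS)$, and a discount factor $\gamma\in(0,1)$. Let $S=|\cS|$, $A_{\max}=\max_i|\cA_i|\ge2$ and $H=1/(1-\gamma)$. For $V:\cS\to\mathbb R$ and $\sigma:\cS\to\Delta(\cA)$, write
\[
Q_i^V(s,a)=r_i(s,a)+\gamma\sum_{s'}P(s'\mid s,a)V(s'),
\qquad
(\cT_{i,\sigma}V)(s)=\E_{a\sim\sigma(s)}Q_i^V(s,a).
\]

\subsection{Correlated Policies and What They Observe}

At step $t$ a joint action $a_t$ is recommended and a joint action $b_t$ is played. Player $i$ \emph{obeys} if $b_{t,i}=a_{t,i}$. Rewards and transitions depend on $b_t$. A \emph{history} is
\[
h_t=(s_1,a_1,b_1,\dots,s_{t-1},a_{t-1},b_{t-1},s_t).
\]
As in \cite{GM}, a \emph{correlated policy} is an arbitrary map from histories to distributions $\pi(\cdot\mid h_t)\in\Delta(\cA)$.

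\begin{definition}
A policy is \emph{blind} if $\pi(\cdot\mid h_t)$ does not depend on $b_1,\dots,b_{t-1}$. It is \emph{anonymous} if $\pi(\cdot\mid h_t)$ depends on $b_{t-1}$ only through the number of players who disobeyed at step $t-1$.
\end{definition}

Every blind policy is anonymous. An anonymous policy detects every deviation immediately, and it may punish the responsible player one step later. A policy driven by a hidden seed takes the above form once the seed is integrated out conditionally on the history, and this preserves both properties. In particular, certified policies and nonstationary Markov policies are blind.

\subsection{Subgame-Perfect Coarse Correlated Equilibrium}

Let $V_i^\pi(h_t)=\E[\sum_{u\ge t}\gamma^{u-t}r_i(s_u,b_u)\mid h_t]$ when everybody obeys from step $t$ on. Let $V_i^{\dagger,\pi}(h_t)$ be the supremum of the same quantity when the others obey and player $i$ chooses each action from the history alone, without seeing the current recommendation. Define
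\[
\Gap_\pi(h)=\max_{i\in[N]}\big[V_i^{\dagger,\pi}(h)-V_i^\pi(h)\big].
\]
The usual CCE gap is $\Gap_\pi(s_1)$. A history is \emph{reachable} if all its recommendations and transitions have positive probability and at most one player disobeys at each step.

\begin{definition}
A policy $\pi$ is an \emph{$\varepsilon$-perfect CCE} if $\Gap_\pi(h)\le\varepsilon$ at every reachable history $h$.
\end{definition}

Our lower bounds use only deviations that repeat one fixed mixed action forever. They apply a fortiori to correlated equilibrium.

\subsection{Information Feedback}

We use the reward and transition oracles of \cite{YB}, with a tolerance $\zeta$. In one \emph{round}, the algorithm selects a mixed action $x_i(s)$ for every player and state. For every $(s,y)\in\cS\times\cA_i$, player $i$ receives a number in $[0,1]$ within $\zeta$ of $\E_{a_{-i}\sim x_{-i}(s)}r_i(s,y,a_{-i})$, and a distribution within $\ell_1$-distance $\zeta$ of $\E_{a_{-i}\sim x_{-i}(s)}P(\cdot\mid s,y,a_{-i})$. We require the answers to be exact when all the $x_i(s)$ are pure. Thus one round can imitate one call to a simulator.

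Some tolerance is necessary for a query lower bound in our games, because a single exact real answer can encode an entire table of rewards. Ours will be $2^{-\Theta(N^{1/3})}$. In the lower bound, the algorithm may be randomized, see the answers of all players, and use unlimited computation.

\section{Construction and the Main Result}\label{sec:main}

The hard game has three components: an encoding of positions on a line, players whose actions report these positions, and players who neutralize anonymous punishments. Its parameters are positive integers $D,K,w,n,N$ with
\begin{equation}\label{eq:par}
K<2^D,\qquad Dw\ge4,\qquad N\ge\max\{4n,\,1024D\},
\end{equation}
a discount factor $\gamma\in[1/2,1)$, and \emph{keys} $z_v=(z_{v,1},\dots,z_{v,w})\in[n]^w$ for $v\in[K]$. Set
\[
B=1024D^2w,\qquad \tau=\frac1{64D},\qquad \lambda=N^{-3}.
\]

\subsection{A Line That Survives Averaging}

For $p,q\in[K]$, round to multiples of powers of two:
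\[
\Down(q)=\{2^j\lfloor q/2^j\rfloor:0\le j<D\}\cap[K],
\qquad
\Up(p)=\{2^j\lceil p/2^j\rceil:0\le j<D\}\cap[K].
\]
Both sets have at most $D$ elements, and they intersect if and only if $p\le q$ (Lemma~\ref{lem:dyadic}). This is the standard encoding of comparison as set intersection; see, e.g., \cite{LT}. Dyadic structure is also used against averaging in the lower bounds for swap regret \cite{DDFG,PR}.

A set $X\subseteq[n]$ \emph{opens} $v$ if $|X|\le B$ and $z_{v,j}\in X$ for at least $w/2$ indices $j$. Let $\lev(X)$ be the largest $v$ that $X$ opens, or $0$ if there is none. Define
\[
\nxt(X)=\min\{\lev(X)+1,K\},
\qquad
F(X)=\{z_{v,j}: v\in\Down(\nxt(X)),\ j\in[w]\}.
\]
Then $|F(X)|\le Dw$. Presenting a key reveals the next key, together with the keys of its roundings. Consequently, in any mixture of positions that are all at least $p$, one of the keys indexed by $\Up(p)$ appears with weight at least $1/D$.

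\subsection{Reporters and Watchers}

For each $g\in\{0,1\}$ and $k\in[n]$ there is a \emph{reporter} $(g,k)$ and a \emph{watcher} $(g,k)$. The other $N-4n$ players have one action and no reward. A reporter chooses a bit $x_{g,k}$ and a tag in $[M]$. A watcher chooses only a tag in $[M]$. Tags affect neither rewards nor transitions. We take $M=N^2$ for anonymous policies and $M=1$ for blind policies. A joint action $b$ defines two \emph{reports}, $X^g(b)=\{k:x_{g,k}=1\}$.

The states are $s_1=\live$ and $\dead$. The state $\dead$ is absorbing and pays nothing. At $\live$,
\begin{align}
r_{\text{reporter }(g,k)}(b)&=\tfrac12\,\one[k\in F(X^{1-g}(b))]+\tfrac12\lambda\tau(1-x_{g,k}),\label{eq:rep}\\
r_{\text{watcher }(g,k)}(b)&=\tfrac12\,\one[k\notin F(X^{1-g}(b))],\label{eq:wat}\\
\gamma P(\live\mid\live,b)&=\beta(b):=\lambda\big(1+|X^0(b)|+|X^1(b)|\big).\label{eq:tr}
\end{align}
Note that $\lambda\le\beta(b)\le N^{-2}$.

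We call the first term of \eqref{eq:rep} the reporter's \emph{prize}. The current prize is decided by the other group. By choosing the bit $1$, a reporter gives up a small bonus and makes another step slightly more likely. This pays off roughly when its chance of a prize at the next step exceeds $\tau$. So today's report must list tomorrow's likely winners, which places it further along the line than tomorrow's report.

A watcher wins exactly when its reporter loses, and it can disobey for free by changing its tag. Hence any anonymous punishment of the reporter would be triggered by the watcher. This is the classical obstruction to incentives under balanced budgets and unidentified deviators \cite{Hol,FLM}.

\subsection{Main Result}

\begin{theorem}[Lower bound for perfect CCE]\label{thm:main}
Suppose $D:=\lfloor N^{1/3}/81\rfloor\ge2$. Let $\gamma\in[1/2,1)$, $\zeta=2^{-D}$ and $T\le2^D-2$. Consider any algorithm that uses at most $T$ rounds and outputs a policy $\pi$.
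\begin{enumerate}
\item[(a)] If its output is always anonymous, there are an $N$-player game with $S=2$ and $A_{\max}=2N^2$, and an oracle with tolerance $\zeta$, such that the following holds with probability at least $1-2^{1-D}$:
\[
\Gap_\pi(h_t)>N^{-4}\quad\text{for some reachable history $h_t$ with $t\le T+1$.}
\]
\item[(b)] If its output is always blind, the game can be chosen with $A_{\max}=2$. Moreover, with probability at least $1-2^{1-D}$, there is a $t\le T+1$ such that obedient play of $\pi$ satisfies
\[
\Prob\big(\Gap_\pi(h_t)>N^{-4}\big)\ge(8N^3)^{-T}.
\]
\end{enumerate}
In particular, learning a blind or anonymous $N^{-4}$-perfect CCE takes $2^{\Omega(N^{1/3})}$ rounds.
\end{theorem}

The transition kernel is the same in all the games used in each part, so it may be given to the algorithm. The theorem also shows that discounting does not remove the dependence on the length of play. With $\gamma=1/2$ all values are at most $2$, and yet an equilibrium that holds throughout $L$ steps needs $\min\{L,2^D-1\}$ rounds.

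The obstacle does not come from the oracle model alone. In the problem \textsc{Sink-of-Verifiable-Line} (SVL) \cite{AKV,BPR}, one is given $y_0\in\{0,1\}^m$, an integer $K$ in binary, and circuits $\mathrm{Succ}$ and $\mathrm{Ver}$. Writing $y_v=\mathrm{Succ}^v(y_0)$, it is promised that $\mathrm{Ver}(y,v)=1$ if and only if $y=y_v$, for all $v\in[K]$. The task is to find $y_K$. This problem is hard for randomized polynomial time if subexponentially secure indistinguishability obfuscation and injective one-way functions exist \cite{BPR}.

\begin{theorem}[Hardness for known games]\label{thm:svl}
An SVL instance can be converted in polynomial time into a game with polynomially many players $N$, $S=2$, $\gamma=1/2$ and $A_{\max}=2N^2$, whose rewards and transitions are given by circuits, such that the following holds. If $\pi$ is an anonymous $N^{-4}$-perfect CCE, then $y_K$ can be computed in polynomial time from one sample of $\pi(\cdot\mid s_1)$, with probability at least $1/2$.
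\end{theorem}

\subsection{Analysis}

Fix a game satisfying \eqref{eq:par}, with arbitrary keys. Fix a policy $\pi$ that is anonymous if $M=N^2$ and blind if $M=1$. Call a history \emph{live} if it ends in $\live$.

For a live history $h$ and a recommendation $a$, define the successor $h^a=(h,a,b,\live)$ as follows. If $M=1$, then $b=a$. If $M=N^2$, then $b$ is $a$ with the tag of watcher $(0,1)$ shifted cyclically by one. If $h$ is reachable and $\pi(a\mid h)>0$, then $h^a$ is reachable. The chance of a prize after this successor is
\[
\omega_{g,k}(a)=\Prob_{a'\sim\pi(\cdot\mid h^a)}\big(k\in F(X^{1-g}(a'))\big).
\]
The policy may correlate $\omega_{g,k}(a)$ with $a$ in any way, so the reports need not be accurate forecasts. The following constraints hold regardless.

\begin{lemma}[Incentive constraints]\label{lem:inc}
Let $h$ be live with $\Gap_\pi(h)\le N^{-4}$. For all $g$, $k$ and $y\in\{0,1\}$,
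\[
\E_{a\sim\pi(\cdot\mid h)}\big[(y-x_{g,k}(a))(\omega_{g,k}(a)-\tau)\big]\le16/N.
\]
\end{lemma}

The case $y=0$ makes the reports small, and the case $y=1$ makes them contain the likely winners. To measure progress we use the median level,
\[
\rank_g(h)=\max\Big\{p\ge0:\ \Prob_{a\sim\pi(\cdot\mid h)}\big(\lev(X^g(a))\ge p\big)\ge\tfrac12\Big\}.
\]

\begin{lemma}[Descent]\label{lem:descent}
Let $h$ be live with $\Gap_\pi(h)\le N^{-4}$ and $\rank_g(h)<K$. Then
\[
\Prob_{a\sim\pi(\cdot\mid h)}\big(\rank_{1-g}(h^a)<\rank_g(h)\big)\ge\tfrac14 .
\]
\end{lemma}

No error accumulates when Lemma~\ref{lem:descent} is iterated, so it can be applied exponentially many times at an inverse-polynomial accuracy. Ranks are nonnegative. A policy that stays in equilibrium for $L\le K$ steps must therefore open a key of index at least $L$ in its \emph{first} recommendation. With random keys, each round reveals only one further key, which gives Theorem~\ref{thm:main}. With keys that encode an SVL instance, we obtain Theorem~\ref{thm:svl}. The proofs are in Appendices~\ref{app:descent} and~\ref{app:main}.

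\section{Matching Upper Bounds}\label{sec:upper}

We now show that the trade-offs in Theorem~\ref{thm:main} are correct up to polynomial factors, and that its assumption is needed. Fix $\varepsilon\in(0,1]$, and set
\[
\xi=\frac{\varepsilon}{16H},\qquad
\ell=\Big\lceil H\ln\frac H\xi\Big\rceil,\qquad
R=\Big\lceil\frac{2H^2\ln A_{\max}}{\xi^2}\Big\rceil .
\]
Throughout this section we assume $\zeta\le\xi/(4H)$. Both algorithms use the following routine, in which every player runs Hedge at every state.

\begin{lemma}[The routine \textsc{Stage}]\label{lem:stage}
Suppose each player $i$ holds $W_i\in[0,H]^{\cS}$. In $R$ rounds of self-play, the players generate $\sigma:\cS\to\Delta(\cA)$, and each player $i$ obtains a sup-norm $\gamma$-contraction $\hat\cT_i$ of $[0,H]^{\cS}$ into itself, such that
\begin{align}
\E_{a\sim\sigma(s)}\big[Q_i^{W_i}(s,y,a_{-i})-Q_i^{W_i}(s,a)\big]&\le\xi&&\text{for all $s\in\cS$, $y\in\cA_i$},\label{eq:s1}\\
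\|\hat\cT_iV-\cT_{i,\sigma}V\|_\infty&\le\xi&&\text{for all $V\in[0,H]^{\cS}$}.\label{eq:s2}
\end{align}
\end{lemma}

When $\zeta=0$, the constant-regret dynamics of \cite{SP} can replace Hedge. This reduces $R$ to $\lceil96H\sqrt N(2+\ln A_{\max})/\xi\rceil$.

\subsection{Blind Policies}

Run backward induction, as in \cite{KMS}. Start from $V^0=0$, and for $j=1,\dots,J$ set $(\sigma^j,\hat\cT^j)=\textsc{Stage}(V^{j-1})$ and $V_i^j=\hat\cT_i^jV_i^{j-1}$. The policy keeps an index $j$, initially $J$, and recommends $a\sim\sigma^j(s)$. After each step the index returns to $J$ with probability $\theta$, and otherwise becomes $\max\{j-1,1\}$. Learning takes $JR$ rounds.

\begin{proposition}\label{prop:blind}
(a) With $\theta=0$ and $J=L+\ell$, we have $\Gap_\pi(h_t)\le\varepsilon$ for all histories with $t\le L$.

(b) Let $\delta\in(0,1)$, $\theta=2\xi/H$ and $J=\ell+\lceil\theta^{-1}\ln(4H/(\varepsilon\delta))\rceil$. Then obedient play satisfies $\Prob(\Gap_\pi(h_t)>\varepsilon)\le\delta$ for every $t$.
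\end{proposition}

Random restarts thus make violations exponentially rare in the number of rounds. Theorem~\ref{thm:main}(b) shows that this is the right rate, and that removing the last violations is what costs exponentially many rounds.

\subsection{Policies That Identify Deviators}

Algorithm~\ref{alg} combines two classical ideas. It punishes each deviator by that player's worst available continuation \cite{Abreu}, and it solves stage games in which punishment levels serve as continuation values \cite{SV}. The punishment levels $W$ rise slowly and fall at once. Let $\lfloor\cdot\rfloor_\xi$ denote rounding down to a multiple of $\xi$, and put
\[
d=NS,\qquad C=2d(\lfloor H/\xi\rfloor+1),\qquad\Lambda=(2d+1)(\ell+1),\qquad J=C\Lambda .
\]

\begin{algorithm}[ht]
\caption{Self-play with punishment levels}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize} $V_i^0=W_i^0=0$ for all $i$.
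\FOR{$k=1$ to $J$}
\STATE \textbf{Policy update:} if $k=1$ or $W^{k-1}\ne W^{k-2}$, set $(\sigma^k,\hat\cT^k)=\textsc{Stage}(W^{k-1})$. Otherwise keep $(\sigma^k,\hat\cT^k)=(\sigma^{k-1},\hat\cT^{k-1})$.
\STATE \textbf{Value update:} $V_i^k=\hat\cT_i^kV_i^{k-1}$ and $W_i^k=\min\{W_i^{k-1}+\xi\,\one[\Lambda\text{ divides }k],\ \lfloor V_i^k\rfloor_\xi\}$.
\ENDFOR
\STATE Choose $k^*$ with $W^{k^*-\ell}=\dots=W^{k^*}\ge\min_{k^*\le j\le J}\lfloor V^j\rfloor_\xi$, coordinatewise.\label{line:cut}
\STATE \textbf{Policy output:} keep an index $k$, initially $k^*$, and recommend $a\sim\sigma^k(s)$. If player $i$ alone disobeys and the next state is $s'$, move to an index $j\in[k^*,J]$ that minimizes $V_i^j(s')$. Otherwise move to $\max\{k-1,k^*\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:ident}
The index in Line~\ref{line:cut} exists. Algorithm~\ref{alg} outputs an $\varepsilon$-perfect CCE after $\mathcal O(N^2S^2H^6\log A_{\max}/\varepsilon^3)$ rounds.
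\end{proposition}

The output uses the played actions only to learn who disobeyed. Withholding this information for one step raises the cost from polynomial to $2^{\Omega(N^{1/3})}$.

\section{Conclusion}

The known algorithms that break the curse of multiagents return policies that do not react to deviations. We have shown that no policy of this kind can be learned efficiently if it must be subgame perfect in a discounted game. Memory, correlation, immediate detection and delayed identification do not change this. Three questions remain. We do not know the correct exponent, which lies between $N^{1/3}$ and the $N\log A_{\max}$ needed to query every joint action. Our games use inverse-polynomial accuracy, and the theorem says nothing about constant accuracy. Finally, we have not treated policies that identify a deviator immediately, but only with constant probability.

\appendix

\section{Technical Tools and Their Proofs}

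\begin{lemma}\label{lem:dyadic}
For $p,q\in[K]$, we have $\Up(p)\cap\Down(q)\ne\emptyset$ if and only if $p\le q$.
\end{lemma}
\begin{proof}
Elements of $\Up(p)$ are at least $p$, and elements of $\Down(q)$ are at most $q$. This gives one direction. Now let $p\le q$, and let $2^j$ be the largest power of two that divides some integer $v\in[p,q]$. Then $j<D$. The interval contains no other multiple of $2^j$, because one of any two consecutive multiples is divisible by $2^{j+1}$. Hence $v=2^j\lceil p/2^j\rceil=2^j\lfloor q/2^j\rfloor$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Let $\hat r_i^t,\hat P_i^t$ be the answers to player $i$ in round $t$. For $V\in[0,H]^{\cS}$, the number $(\hat r_i^t+\gamma\hat P_i^tV)(s,y)$ lies in $[0,H]$. It differs from $\E_{a_{-i}\sim x_{-i}^t(s)}Q_i^V(s,y,a_{-i})$ by at most $\zeta+\gamma\zeta H=\zeta H\le\xi/4$.

At each state, player $i$ runs Hedge on these numbers with $V=W_i$. Its regret on them is at most $H\sqrt{R\ln(A_{\max})/2}\le R\xi/2$ \cite[Theorem 2.2]{CBL}. Its regret on the true utilities is therefore at most $R\xi$. This is \eqref{eq:s1} for $\sigma(s)=\frac1R\sum_t\bigotimes_i x_i^t(s)$. The operator
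\[
(\hat\cT_iV)(s)=\frac1R\sum_{t=1}^R\E_{y\sim x_i^t(s)}(\hat r_i^t+\gamma\hat P_i^tV)(s,y)
\]
is a $\gamma$-contraction of $[0,H]^{\cS}$ into itself, and it satisfies \eqref{eq:s2}.
\end{proof}

The next lemma concerns a policy that keeps an index $k$, recommends $a\sim\sigma^k(s)$, and then draws the next index $k'$ from a law that depends on $(k,s,a,b,s')$.

\begin{lemma}[Verification]\label{lem:ver}
Let $V_i^k\in[0,H]^{\cS}$, $e\ge0$ and $u\in\mathbb N\cup\{\infty\}$. Start from a given index and state. Suppose that at every $(k,s)$ that can occur during the first $u$ steps, the quantity
\[
\E\big[r_i(s,b)+\gamma V_i^{k'}(s')\big]-V_i^k(s)
\]
is at least $-e$ if everybody obeys, and at most $e$ if player $i$ plays any fixed action while the others obey. Then player $i$ gains at most $2He+2\gamma^uH$ by deviating, even if it is told the index at every step.
\end{lemma}
\begin{proof}
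Given the past and the index, the deviator's action is independent of the current recommendation. So the upper bound $e$ applies at each of the first $u$ steps. Multiply these inequalities by $1,\gamma,\dots,\gamma^{u-1}$ and add them. The later rewards total at most $\gamma^uH$, so the deviation value is at most $V_i^k(s)+He+\gamma^uH$, where $(k,s)$ is the starting pair. In the same way, the obedient value is at least $V_i^k(s)-He-\gamma^uH$.
\end{proof}

\section{Proof of the Descent Lemma}\label{app:descent}

\begin{proof}[Proof of Lemma~\ref{lem:inc}]
Fix $g$ and $k$. All expectations are over $a\sim\pi(\cdot\mid h)$. Abbreviate
\[
x=x_{g,k}(a),\qquad \omega=\omega_{g,k}(a),\qquad \beta=\beta(a),\qquad I=\one[k\in F(X^{1-g}(a))].
\]

\emph{Obedience.} Let $V_{\rm rep}$ and $V_{\rm wat}$ be the values at $h$ of reporter $(g,k)$ and watcher $(g,k)$. By \eqref{eq:rep} and \eqref{eq:wat}, twice the sum of their rewards at a live step is $1+\lambda\tau(1-x_{g,k})\le2$. After discounting, the second step contributes at most $\E\beta+N^{-2}\lambda\tau$ to $2(V_{\rm rep}+V_{\rm wat})$. All later steps contribute at most $2N^{-4}/(1-N^{-2})\le4N^{-4}$. Hence
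\begin{equation}\label{eq:obey}
2(V_{\rm rep}+V_{\rm wat})\le1+\lambda\tau\,\E[1-x]+\E\beta+5N^{-4}.
\end{equation}

\emph{Deviation of the reporter.} Let the reporter play the bit $y$ with a uniformly random tag at every step, and call its value $V'_{\rm rep}$. Its first prize indicator is still $I$. By \eqref{eq:tr}, the discounted probability of a second live step is $\beta+\lambda(y-x)\le N^{-2}$, whatever the tag.

Suppose $M=N^2$. Given $a$, the tag differs from the recommended one with probability $1-1/M$. In that case exactly one player has disobeyed, as in $h^a$. By anonymity, the recommendation at the second live step then has law $\pi(\cdot\mid h^a)$. If $M=1$, it always has this law, because $\pi$ is blind. Group $1-g$ obeys, so under this law the second prize is won with probability $\omega$. The exceptional tag costs at most $N^{-2}\cdot N^{-2}$. All rewards are nonnegative, so we may drop the remaining terms:
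\begin{equation}\label{eq:devrep}
2V'_{\rm rep}\ge\E I+\lambda\tau(1-y)+\E\big[(\beta+\lambda(y-x))\,\omega\big]-N^{-4}.
\end{equation}

\emph{Deviation of the watcher.} Let the watcher instead play a uniformly random tag at every step, with value $V'_{\rm wat}$. This does not change the transition, and the same reasoning gives
\begin{equation}\label{eq:devwat}
2V'_{\rm wat}\ge1-\E I+\E[\beta(1-\omega)]-N^{-4}.
\end{equation}

Add \eqref{eq:devrep} and \eqref{eq:devwat}, and subtract \eqref{eq:obey}. Each of the two players gains at most $N^{-4}$, so
\[
4N^{-4}\ge\lambda\,\E[(y-x)(\omega-\tau)]-7N^{-4}.
\]
Dividing by $\lambda=N^{-3}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $p=\rank_g(h)+1\in[K]$. For $a\sim\pi(\cdot\mid h)$, write $X=X^g(a)$, $x_k=x_{g,k}(a)$ and $\omega_k=\omega_{g,k}(a)$. By the definition of the rank,
\begin{equation}\label{eq:low}
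\Prob(\lev(X)<p)>\tfrac12 .
\end{equation}

\emph{Step 1: the report is usually small.} Lemma~\ref{lem:inc} with $y=0$ gives $\tau\E x_k\le\E\omega_k+16/N$. We have $\sum_k\omega_k\le Dw$ because $|F(\cdot)|\le Dw$. Also $16n/N\le4\le Dw$ by \eqref{eq:par}. Summing over $k\in[n]$ gives $\E|X|\le2Dw/\tau=B/8$. By Markov's inequality,
\begin{equation}\label{eq:small}
\Prob(|X|>B)\le\tfrac18 .
\end{equation}

\emph{Step 2: the report rarely misses an advanced key.} Since $16/N\le\tau$, Lemma~\ref{lem:inc} with $y=1$ gives $\E[(1-x_k)\omega_k]\le2\tau$ for every $k$. Therefore the nonnegative variable
\[
Y=\sum_{v\in\Up(p)}\frac1w\sum_{j=1}^w(1-x_{z_{v,j}})\,\omega_{z_{v,j}}
\]
has $\E Y\le2D\tau=1/32$. Consider the event
\[
\mathcal E=\big\{|X|\le B,\quad \lev(X)<p,\quad \rank_{1-g}(h^a)\ge p-1\big\}.
\]
We claim that $Y\ge1/4$ on $\mathcal E$. Fix $a\in\mathcal E$, draw $a'\sim\pi(\cdot\mid h^a)$, and put
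\[
q=\nxt(X^{1-g}(a')),\qquad \mu_v=\Prob_{a'}(v\in\Down(q)).
\]
With probability at least $1/2$ we have $\lev(X^{1-g}(a'))\ge p-1$. In that case $q\ge p$, because $p\le K$. Lemma~\ref{lem:dyadic} now gives $\sum_{v\in\Up(p)}\mu_v\ge1/2$.

By the definition of $F$, we have $\omega_{z_{v,j}}\ge\mu_v$ for all $j$. Every $v\in\Up(p)$ exceeds $\lev(X)$, so $X$ does not open it. Since $|X|\le B$, this means that $x_{z_{v,j}}=0$ for more than $w/2$ indices $j$. Hence $Y\ge\frac12\sum_{v\in\Up(p)}\mu_v\ge\frac14$, as claimed. It follows that $\Prob(\mathcal E)\le4\,\E Y\le1/8$.

\emph{Step 3.} Combining this with \eqref{eq:low} and \eqref{eq:small},
\[
\Prob\big(\rank_{1-g}(h^a)<p-1\big)\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14 .\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:expire}
Let $h$ be a live reachable history with $\rank_g(h)\le\rho<K$. Then some reachable extension of $h$ by at most $\rho$ steps has gap larger than $N^{-4}$. If $M=1$, obedient play from $h$ meets such a history within $\rho$ steps with probability at least $(\lambda/4)^\rho$.
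\end{proposition}
\begin{proof}
We use induction on $\rho$. If $\Gap_\pi(h)>N^{-4}$, there is nothing to prove. Otherwise Lemma~\ref{lem:descent} applies. Ranks are nonnegative, so $\rho\ge1$. With probability at least $1/4$ over $a$, we have $\rank_{1-g}(h^a)\le\rho-1$, and the induction hypothesis applies to $h^a$. If $M=1$, obedient play moves to $h^a$ with probability $\beta(a)/\gamma\ge\lambda$ given $a$.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:svl}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K=2^D-1$, $w=2D$ and $n=64B=2^{17}D^3$. Then $1024D\le4n=2^{19}D^3\le(81D)^3\le N$, so \eqref{eq:par} holds. Use $M=N^2$ in part (a) and $M=1$ in part (b). Draw all entries of all keys independently and uniformly from $[n]$. A set with more than $n/64$ elements opens nothing. So for any fixed $X\subseteq[n]$ and $v\in[K]$,
\begin{equation}\label{eq:guess}
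\Prob(X\text{ opens }v)\le\binom{w}{w/2}64^{-w/2}\le2^{-2w}=2^{-4D}.
\end{equation}

\emph{The oracle.} For $t\le T$, define the \emph{$t$-truncated game} by replacing $\lev(X)$ with the largest $v\le t-1$ that $X$ opens, or $0$ if there is none. This game depends only on $z_1,\dots,z_t$. In round $t$, the oracle gives the exact answers of the $t$-truncated game if they are all within $\zeta$ of the true answers. Otherwise it gives the true answers. On a pure query, truncated and true rewards differ by $0$ or $1/2$, and $\zeta<1/2$. So pure queries are answered exactly.

\emph{A simulated run.} We may assume that the algorithm uses exactly $T$ rounds. Consider the run, with the same coins, in which round $t$ is always answered from the $t$-truncated game. For $t\le T$, let $\nu_t\in\Delta(\cA)$ be the distribution queried at $\live$ in round $t$. Let $\nu_{T+1}=\pi(\cdot\mid s_1)$, where $\pi$ is the output of this run. For each $t\le T+1$, the distribution $\nu_t$ is a function of the coins and of $z_1,\dots,z_{t-1}$. Define
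\[
u_t=\Prob_{a\sim\nu_t}\big(X^0(a)\text{ or }X^1(a)\text{ opens some }v\ge t\big).
\]
The keys $z_v$ with $v\ge t$ are independent of $\nu_t$, so \eqref{eq:guess} gives $\E u_t\le2K2^{-4D}$. Since $T+1\le K$, Markov's inequality and a union bound give
\[
\Prob(u_t>\zeta\text{ for some }t\le T+1)\le2K^22^{-3D}\le2^{1-D}.
\]

\emph{Conclusion.} Suppose that $u_t\le\zeta$ for all $t\le T+1$. The reward of a reporter or watcher $(g,k)$ involves the keys only through $F(X^{1-g})$, which its own action does not affect. The true and $t$-truncated values of $F(X^{1-g})$ agree unless $X^{1-g}$ opens some $v\ge t$. So every truncated answer in round $t$ is within $u_t\le\zeta$ of the truth. By induction on $t$, the real run coincides with the simulated run. Moreover, $u_{T+1}<1/2$ implies $\rank_0(s_1)\le T<K$.

Thus $\rank_0(s_1)\le T$ with probability at least $1-2^{1-D}$ over the keys and the coins. By averaging, some fixed keys achieve this probability over the coins alone. Proposition~\ref{prop:expire} with $\rho=T$ now gives (a). In case (b), it shows that one of $h_1,\dots,h_{T+1}$ has gap larger than $N^{-4}$ with probability at least $(\lambda/4)^T$. Since $T+1\le2^T$, a single step accounts for probability at least $(\lambda/8)^T=(8N^3)^{-T}$.
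\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:svl}]
We use list recovery of Reed--Solomon codes \cite{GS}. Given at most $B$ distinct points of $\mathbb F_q^2$ and an integer $t>\sqrt{d_0B}$, one can list all polynomials of degree at most $d_0$ whose graphs contain at least $t$ of the points, in time $\poly(B,d_0,q)$.

\emph{The keys.} Let $D$ be the number of binary digits of $K$. Put $d_0=D(m+1)$ and $w=2^{15}d_0D^2$, and choose a prime $q\in(w,2w]$. Take $n=wq$, $N=4n$ and $M=N^2$, and identify $[n]$ with $[w]\times\mathbb F_q$. Then \eqref{eq:par} holds. For $v\in[K]$, form the $d_0$-bit string
\[
\big(v,\ (y_{2^j\lfloor v/2^j\rfloor})_{0\le j<D}\big).
\]
Let $f_v$ be the polynomial over $\mathbb F_q$ that has these bits as its coefficients, and set $z_{v,j}=(j,f_v(j))$.

\emph{Computing the rewards.} It suffices to compute $F(X)$ in polynomial time. If $|X|>B$, then $\lev(X)=0$. Otherwise, note that $d_0B=w^2/32<(w/2)^2$. So list recovery produces a list that contains $f_v$ exactly when $X$ opens $v$. By the promise, $\mathrm{Ver}$ decides whether a listed polynomial is one of the $f_v$. We thereby obtain $v=\lev(X)$, together with $y_u$ for all $u\in\Down(v)$. Here $\Down(0)=\emptyset$.

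If $v<K$, compute $y_{v+1}=\mathrm{Succ}(y_v)$. Since $\Down(v+1)\subseteq\Down(v)\cup\{v+1\}$, we now know $y_u$ for all $u\in\Down(\nxt(X))$. The same is true if $v=K$. For each such $u$ we have $\Down(u)\subseteq\Down(\nxt(X))$. Hence we can write down $f_u$, and so $F(X)$.

\emph{Extracting the solution.} Let $\pi$ be an anonymous $N^{-4}$-perfect CCE. Proposition~\ref{prop:expire} forces $\rank_0(s_1)=K$. So with probability at least $1/2$, a sample $a\sim\pi(\cdot\mid s_1)$ has $\lev(X^0(a))=K$. The procedure above then returns $y_K$.
\end{proof}

\section{Proofs of the Upper Bounds}

We use $\gamma^\ell H\le e^{-\ell/H}H\le\xi$ in both proofs.

\begin{proof}[Proof of Proposition~\ref{prop:blind}]
Let $0\le\theta\le2\xi/H$. At an index $j\ge2$, the next index is $j-1$ except with probability $\theta$. By \eqref{eq:s1} and \eqref{eq:s2}, the conditions of Lemma~\ref{lem:ver} hold there with $e=2\xi+\theta H\le4\xi$. From an index $j>\ell$, the first $\ell$ steps use only indices that are at least $2$. So the gain from deviating at such an index is at most $8H\xi+2\xi\le3\varepsilon/4$.

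In case (a), the index at step $t\le L$ is $J-t+1>\ell$, which proves the claim.

In case (b), let $j_t$ be the index at step $t$. Gains never exceed $H$, so averaging over $j_t$ given $h_t$ yields
\[
\Gap_\pi(h_t)\le\tfrac34\varepsilon+H\,\Prob(j_t\le\ell\mid h_t).
\]
The event $j_t\le\ell$ requires that none of the previous $J-\ell$ steps had a restart. Its probability is therefore at most $(1-\theta)^{J-\ell}\le\varepsilon\delta/(4H)$. Markov's inequality gives $\Prob(\Gap_\pi(h_t)>\varepsilon)\le\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ident}]
Regard $V^k$ and $W^k$ as vectors with $d$ coordinates $c=(i,s)$. Each $W^k(c)$ is a multiple of $\xi$ in $[0,H]$, and $W^k\le V^k$. Split $\{0,\dots,J-1\}$ into the $C$ \emph{periods} $\{(u-1)\Lambda,\dots,u\Lambda-1\}$. Within a period, $W^k$ is nonincreasing.

\emph{Number of rounds.} Call a pair $(k,c)$ a \emph{drop} if $W^k(c)<W^{k-1}(c)$. Each coordinate starts at $0$, stays nonnegative, and rises by $\xi$ at most $C$ times. So there are at most $dC$ drops. Hence \textsc{Stage} is called at most $1+(d+1)C=\mathcal O(N^2S^2H^2/\varepsilon)$ times. Each call takes $R=\mathcal O(H^4\log A_{\max}/\varepsilon^2)$ rounds.

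\emph{Existence of $k^*$.} Call $k$ \emph{unsafe} if, for some $c$, the value $y=W^k(c)$ is smaller than $\lfloor V^j(c)\rfloor_\xi$ for all $j\in[k,J]$. In that case coordinate $c$ stays at $y$ until the period ends, and it is at least $y+\xi$ ever after. So each pair $(c,y)$ is responsible for unsafe indices in at most one period. Thus at most $d(\lfloor H/\xi\rfloor+1)=C/2$ periods contain an unsafe index.

Fewer than $C/2$ periods contain more than $2d$ drops. Hence some period has no unsafe index and at most $2d$ drops. It consists of at most $2d+1$ runs on which $W$ is constant, and one of these has length at least $\ell+1$. The last index of this run satisfies the condition in Line~\ref{line:cut}.

\emph{Values and punishments.} Fix any $k^*$ that satisfies this condition. For $k\in[k^*,J]$, let $k^-=\max\{k-1,k^*\}$. Every $\sigma^k$ satisfies \eqref{eq:s1} with $W=W^{k-1}$. Since $W^{k^*-1}=W^{k^*}$, it also does so with $W=W^{k^-}$.

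The same operator $\hat\cT^{k^*}$ is used at the $\ell$ indices $k^*-\ell+1,\dots,k^*$. It follows that $\|\hat\cT_i^{k^*}V_i^{k^*}-V_i^{k^*}\|_\infty\le\gamma^\ell H\le\xi$. Together with \eqref{eq:s2}, this gives
\begin{equation}\label{eq:bell}
\|V_i^k-\cT_{i,\sigma^k}V_i^{k^-}\|_\infty\le2\xi\qquad\text{for all }k\in[k^*,J].
\end{equation}
Let $\underline V=\min_{k^*\le j\le J}\lfloor V^j\rfloor_\xi$. We have $W^{k^*}\ge\underline V$ and $W^k\ge\min\{W^{k-1},\lfloor V^k\rfloor_\xi\}$. By induction, $W^k\ge\underline V$ for all $k\in[k^*,J]$. Therefore
\begin{equation}\label{eq:pun}
\min_{k^*\le j\le J}V_i^j(s')-\xi\ \le\ W_i^{k^-}(s')\ \le\ V_i^{k^-}(s')\qquad\text{for all $i$, $s'$ and $k\in[k^*,J]$.}
\end{equation}

\emph{Incentives.} Suppose player $i$ plays a fixed action $y$ at $(k,s)$, and condition on the recommendation $a$. If $a_i=y$, nothing changes. If $a_i\ne y$, then by \eqref{eq:pun} the quantity $\E[r_i+\gamma V_i^{k'}(s')\mid a]$ exceeds its obedient value by at most
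\[
Q_i^{W_i^{k^-}}(s,y,a_{-i})-Q_i^{W_i^{k^-}}(s,a)+\xi .
\]
This bound is also valid when $a_i=y$. By \eqref{eq:s1}, its expectation over $a$ is at most $2\xi$. With \eqref{eq:bell}, the conditions of Lemma~\ref{lem:ver} hold at every index, with $e=4\xi$ and $u=\infty$. The index is a function of the history, so $\Gap_\pi(h)\le8H\xi\le\varepsilon$ at every history $h$.
\end{proof}

\end{document}
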